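# THE WORST-CASE LENGTH OF THE REGULARIZED CENTRAL PATH OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized central path of Zhao and Li couples a barrier parameter $\mu$ with a Tikhonov parameter $\mu^p$, $0<p<1$, and leads to the least 2-norm solution of any solvable linear program. We ask how long this path is in the metric of the logarithmic barrier, in which the classical central path has length of order $\log(1/\mu)$. For fixed $p$, and for problems with a primal-dual solution of norm at most $R$, we show that the length between the parameter values $1$ and $\mu$ is at most
$$\frac{\sqrt2\,p}{\sqrt{1-p^2}}\;R\,\mu^{-(1-p)/2}$$
plus a term of the classical order. As $\mu\to0$, both the exponent and the constant are best possible, already among problems of dimension $O(\log(1/\mu))$. A full-step Newton algorithm follows the path with an iteration bound of the same order. This power of $\mu$ cannot be improved by any method that moves along polynomial arcs of bounded degree inside a wide neighborhood of the path. In particular, such methods need exponentially many steps on some linear programs with two variables per inequality and data of polynomial bit size.

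**Key words.** Linear programming, regularized central path, least 2-norm solution, path-following algorithm, complexity lower bound.

**AMS subject classifications.** 90C05, 90C33, 90C51, 90C60

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the pair of linear programs
$$\min\{c^Tx:\ Ax\ge b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty\le c,\ y\ge0\}.\tag{1.1}$$
Put $N=m+n$ and
$$u=\begin{bmatrix}x\\y\end{bmatrix},\quad v=\begin{bmatrix}s\\z\end{bmatrix},\quad M=\begin{bmatrix}O&-A^T\\A&O\end{bmatrix},\quad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$
The optimal pairs of (1.1) are the vectors $u\ge0$ with $v=Mu+q\ge0$ and $u^Tv=0$. If there is one, we call (1.1) solvable and write $u^*$ for the optimal pair of least 2-norm.

The traditional way to reach $u^*$ is a small quadratic perturbation of the problem; see Mangasarian and Meyer [9]. Zhao and Li [15] combined this perturbation with a logarithmic barrier. For a fixed $p\in(0,1)$, their *regularized central path* $w(\mu)=(u(\mu),v(\mu))$ is given by
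$$Uv=\mu e,\qquad v=Mu+q+\mu^pu,\qquad (u,v)>0.\tag{1.2}$$
They proved that (1.2) has exactly one solution for every $\mu>0$ and every linear program, and that $u(\mu)\to u^*$ as $\mu\to0$ in the solvable case [15, Theorem 2.1]. They also gave a convergent path-following algorithm and left its rate of convergence open. Lin [7] later developed a high-order method with fast local convergence. Polynomial bounds are known for some related regularized methods [12, 16]. Those bounds concern approximate feasibility and complementarity, and they need a suitable starting point or boundedness assumptions.

For the classical central path, the efficiency of path following has a geometric explanation. In the Riemannian metric of the barrier, the path has length $\sqrt N\log(\hat\mu/\bar\mu)$ between the parameter values $\hat\mu$ and $\bar\mu$, and a Newton step covers a fixed length; see Nesterov and Todd [11]. The exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for that path therefore requires data of exponential bit size.

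Regularization paths without a barrier behave differently. They can have exponentially many breakpoints [3, 8], and approximating them to a duality gap $\varepsilon$ leads to bounds of order $\varepsilon^{-1/2}$ [4, 8]. Dvurechensky and Nesterov [2] obtained upper bounds of the same square-root type for path following on self-concordant functions. These results do not say how many bends survive the smoothing by the barrier in (1.2).

This paper asks: *how long is the regularized central path?* We know of no earlier study of this question. Set
$$a=\frac{1-p}{2},\qquad C_p=\frac{\sqrt2\,p}{\sqrt{1-p^2}}.$$
We prove that if $\|u^*\|\le R$, then the length of the path between $\hat\mu$ and $\bar\mu<\hat\mu$ is at most
$$C_p\,R\,\bar\mu^{-a}+\sqrt{\frac{N}{1-p^2}}\left(\sqrt2+\log\frac{\hat\mu}{\bar\mu}\right).\tag{1.3}$$
The first term is asymptotically exact, constant included. The problems that show this depend on $\bar\mu$ and have dimension $O(\log(1/\bar\mu))$.

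The same quantity governs iteration counts. Halving $\mu$ can always be done in $O(\sqrt N+pR\mu^{-a})$ Newton steps. In the worst case it takes $\Omega(pR\mu^{-a})$ steps for every method that moves along polynomial arcs of bounded degree in a wide neighborhood of the path. No such method follows the path in polynomial time, although $u^*$ itself is computable in polynomial time by convex quadratic programming [10].

Our hard problems use a chain of constraints of Klee–Minty type [5]. Counting the oscillations of an iterated tent map is an idea of Telgarsky [13], and our choice of costs is adapted from Yarotsky's approximation of a parabola [14]. The new work is to keep the chain tight in the presence of the barrier and both Tikhonov terms, with no loss in the order or in the constant.

Section 2 proves (1.3), and Section 3 gives the algorithm. The lower bounds on iterations are in Section 4, and the sharpness of $C_p$ is in Section 5. Section 6 relates length to accuracy, and Section 7 concludes.

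As to notation, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones, and $U=\operatorname{diag}(u)$, $V=\operatorname{diag}(v)$. Logarithms are natural unless a base is shown. Logarithms and reciprocals of vectors are taken componentwise. We often use the fact that $M$ is skew-symmetric.

## 2. Length of the regularized central path

We need the following standard facts [6]. Let $H$ be a square matrix with $u^THu\ge0$ for all $u$. Then the Jacobian of the system $Uv=\nu e$, $v=Hu+q$ is nonsingular at every positive point. If moreover $Hu+q>0$ for some $u>0$, then the system has a unique positive solution for each $\nu>0$. In particular, $w(\mu)$ is a smooth curve.

**DEFINITION 2.1.** *For positive vectors $w,\bar w\in\mathbb R^{2N}$, let $\operatorname{dist}(w,\bar w)=\|\log w-\log\bar w\|$. The length of $\{w(\mu):\bar\mu\le\mu\le\hat\mu\}$ in this metric is denoted by $L(\bar\mu,\hat\mu)$.*

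This is the Riemannian metric of the barrier $-\sum\log w_i$. Put $\ell=-\log\mu$, and let a prime denote $d/d\ell$. Then $L$ is the integral over $\ell$ of the speed $S=\|(\log w)'\|$.

To say what it means to follow the path, we define, for $\nu,\theta>0$,
$$\mathcal W(\nu,\theta)=\bigl\{(u,v)\ge0:\ Uv\le\nu e,\ \ \|v-Mu-q-\theta u\|_\infty\le\sqrt{\nu\theta}\bigr\}.$$

**DEFINITION 2.2.** *A trajectory of width $K\ge1$ is a continuous curve $(w(\tau),\mu(\tau))$ with $w(\tau)\in\mathcal W(K\mu(\tau),\mu(\tau)^p)$ for all $\tau$. It has $B$ arcs of degree $d\ge1$ if its parameter interval splits into $B$ intervals, on each of which $x(\tau)$ is a polynomial of degree at most $d$.*

No lower bound is placed on the products $u_iv_i$, and $\mu(\tau)$ need not be monotone. For $\mu\le1$, the set $\mathcal W(2\mu,\mu^p)$ contains the neighborhood $\mathcal N_\beta(\mu)$ of [15].

**LEMMA 2.1.** *Let (1.1) be solvable with $\|u^*\|\le R$. Then*

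*(i) $\|u(\mu)\|\le R+\sqrt N\mu^a$;*

*(ii) $\|u\|\le2R+2\sqrt{N\nu/\theta}$ for all $(u,v)\in\mathcal W(\nu,\theta)$.*

*Proof.* Let $(u,v)\in\mathcal W(\nu,\theta)$, $f=v-Mu-q-\theta u$ and $v^*=Mu^*+q$. Then
$$(u-u^*)^T(\theta u+f)=(u-u^*)^T(v-v^*)\le u^Tv\le N\nu .$$
On the path we have $f=0$, $\nu=\mu$ and $\theta=\mu^p$, so $\|u\|^2\le R\|u\|+N\mu^{2a}$. This gives (i). In general $\|f\|\le\sqrt{N\nu\theta}$, so
$$\|u-u^*\|^2\le\bigl(R+\sqrt{N\nu/\theta}\bigr)\|u-u^*\|+N\nu/\theta .$$
Hence $\|u-u^*\|\le R+2\sqrt{N\nu/\theta}$, which gives (ii). □

The next theorem shows that the scalar $\rho(\mu)=\mu^{-a}\|u(\mu)\|$ controls the length.

**THEOREM 2.1.** *For any linear program (1.1) and any $0<\bar\mu<\hat\mu$, the following hold.*

*(i) $S^2\le N+p^2\rho^2/2$ at every point of the path.*

*(ii) $L(\bar\mu,\hat\mu)\le C_p\bigl(\rho(\bar\mu)-\rho(\hat\mu)\bigr)+\sqrt{N/(1-p^2)}\,\log(\hat\mu/\bar\mu)$.*

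*(iii) If (1.1) is solvable with $\|u^*\|\le R$, then $L(\bar\mu,\hat\mu)$ is at most (1.3).*

*Proof.* Let $\alpha=U^{-1}u'$ and $\beta=V^{-1}v'$. Differentiating (1.2) gives $\alpha+\beta=-e$ and $v'=Mu'+\mu^p(u'-pu)$. Thus
$$\mu\,\alpha^T\beta=(u')^Tv'=\mu^p\bigl(\|u'\|^2-p\,u^Tu'\bigr),$$
and so
$$S^2=N-2\alpha^T\beta=N+2\mu^{-2a}\bigl(p\,u^Tu'-\|u'\|^2\bigr).$$
Put $g=\mu^{-a}u$, so that $\mu^{-a}u'=g'-ag$. Since $p+2a=1$ and $a(p+a)=(1-p^2)/4$, we obtain the identity
$$S^2+2\|g'\|^2+\tfrac12(1-p^2)\|g\|^2=N+2g^Tg'.$$
Now $\|g\|=\rho$, $g^Tg'=\rho\rho'$ and $\|g'\|\ge|\rho'|$. Therefore
$$S^2\le N+2\rho\rho'-2(\rho')^2-\tfrac12(1-p^2)\rho^2.\tag{2.1}$$
Maximizing the right side over $\rho'$ proves (i).

If $\rho'\ge0$, maximizing over $\rho$ instead gives $S^2\le N+C_p^2(\rho')^2$, whence $S\le\sqrt N+C_p\rho'$. If $\rho'<0$, then (2.1) gives $S^2+2(\rho')^2\le N$, and the Cauchy–Schwarz inequality yields
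$$S+C_p|\rho'|\le\sqrt{N(1+C_p^2/2)}=\sqrt{N/(1-p^2)}.$$
In both cases $S\le C_p\rho'+\sqrt{N/(1-p^2)}$. Integration proves (ii). Finally, $\rho(\bar\mu)\le R\bar\mu^{-a}+\sqrt N$ by Lemma 2.1(i), which proves (iii). □

## 3. Algorithm

The method below uses the Newton direction of [15]. It takes full steps and reduces $\mu$ by an explicit rule that does not involve $R$.

**ALGORITHM 3.1.**

*Step 1. (Initialization)* Choose $\mu_0>0$ with $\mu_0^{-p}\|Me\|+\mu_0^{a-1}\|q\|\le1/8$. Set $u^0=\mu_0^ae$, $v^0=\mu_0^{1-a}e$ and $j=0$.

*Step 2. (Parameter update)* Set
$$h_j=\frac1{6\bigl(\sqrt N+p\,\mu_j^{-a}\|u^j\|\bigr)},\qquad \mu_{j+1}=\mu_j\exp(-h_j).$$

*Step 3. (Newton step)* With $(u,v)=w^j$ and $\mu=\mu_{j+1}$, solve
$$Vu^++Uv^+=\mu e+Uv,\qquad v^+=Mu^++q+\mu^pu^+.\tag{3.1}$$
Set $w^{j+1}=(u^+,v^+)$, increase $j$ by one, and return to Step 2.

We first check that a Newton step covers a fixed length, as it does on the classical path.

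**LEMMA 3.1.** *If $w>0$ and $\operatorname{dist}(w,w(\mu))\le1/2$, then the solution $w^+$ of (3.1) is positive and $\operatorname{dist}(w^+,w(\mu))\le1/4$.*

*Proof.* Let $(\bar u,\bar v)=w(\mu)$, and write
$$u_i=\bar u_i\exp\alpha_i,\quad v_i=\bar v_i\exp\beta_i,\quad u_i^+=\bar u_i(1+\alpha_i^+),\quad v_i^+=\bar v_i(1+\beta_i^+).$$
The second equation of (3.1) gives $\mu(\alpha^+)^T\beta^+=\mu^p\|u^+-\bar u\|^2\ge0$. The first gives $V(u^+-\bar u)+U(v^+-\bar v)=(U-\bar U)(v-\bar v)$, that is,
$$d_i\alpha_i^++d_i^{-1}\beta_i^+=4\sinh(\alpha_i/2)\sinh(\beta_i/2),\qquad d_i=\exp\bigl((\beta_i-\alpha_i)/2\bigr).$$
Here $d_i^{\pm1}\le1.43$, the right side is at most $1.03|\alpha_i\beta_i|$ in absolute value, and $\sum|\alpha_i\beta_i|\le1/8$. Squaring and summing gives
$$\|(\alpha^+,\beta^+)\|\le1.43\cdot1.03/8<1/5.$$
The lemma follows because $|\log(1+t)|\le\frac54|t|$ for $|t|\le1/5$. □

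**THEOREM 3.1.** *For any linear program, Algorithm 3.1 is well defined and $\operatorname{dist}(w^j,w(\mu_j))\le1/4$ for all $j$. The iterates $w^1,w^2,\dots$ lie on a trajectory of width 3 with two arcs of degree one per iteration. If (1.1) is solvable with $\|u^*\|\le R$, then $u^j\to u^*$, and the number of indices $j$ with $\bar\mu\le\mu_j\le\hat\mu$ is at most*
$$1+14\sqrt N\log\frac{\hat\mu}{\bar\mu}+\frac{16p}{1-p}R\bigl(\bar\mu^{-a}-\hat\mu^{-a}\bigr).\tag{3.2}$$
*For $\hat\mu=2\bar\mu$ this is at most $1+10\sqrt N+6pR\bar\mu^{-a}$.*

*Proof.* By (1.2), the vector $g=\mu_0^{-a}u(\mu_0)$ satisfies $g^{-1}-g=\mu_0^{-p}Mg+\mu_0^{a-1}q$. Multiplying by $(e-g)^T$ gives
$$\|e-g\|^2\le(e-g)^T\bigl(\mu_0^{-p}Me+\mu_0^{a-1}q\bigr)\le\|e-g\|/8 .$$
Hence $\operatorname{dist}(w^0,w(\mu_0))=\sqrt2\|\log g\|\le\sqrt2/7<1/4$.

Suppose that $\operatorname{dist}(w^j,w(\mu_j))\le1/4$, and let $\mu$ decrease from $\mu_j$ to $\mu_{j+1}$. As long as $L(\mu,\mu_j)\le1/4$, we have $\|u(\mu)\|\le\exp(1/2)\|u^j\|$. Also $\mu^{-a}\le\exp(1/12)\mu_j^{-a}$. Theorem 2.1(i) then gives
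$$S\le\sqrt N+p\rho/\sqrt2\le1.3/(6h_j).$$
Since $1.3/6<1/4$, the length never reaches $1/4$. Thus $\operatorname{dist}(w^j,w(\mu))\le1/2$ on $[\mu_{j+1},\mu_j]$, and Lemma 3.1 completes the induction.

For $j\ge1$, hold $w^j$ fixed while $\mu$ decreases to $\mu_{j+1}$, and then move straight to $w^{j+1}$. Along this curve each coordinate is at most $\exp(1/2)$ times the same coordinate of $w(\mu)$, so $Uv\le3\mu e$. The residual $v-Mu-q-\mu^pu$ has norm at most
$$(\mu_j^p-\mu_{j+1}^p)\|u^j\|\le ph_j\mu_j^p\|u^j\|\le\mu_j^{1-a}/6\le\sqrt{\mu\cdot\mu^p}.$$
So the curve has width 3.

Now let (1.1) be solvable. Lemma 2.1(i) and the bound $\|u^j\|\le\exp(1/4)\|u(\mu_j)\|$ give $1/h_j\le14\sqrt N+8pR\mu_j^{-a}$. Hence the increasing function $14\sqrt N+8pR\exp(a\ell)$ has integral at least one over each step. This proves (3.2), its special case, and $\mu_j\to0$. For $j\ge1$, the second equation of (3.1) and the distance bound give
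$$\mu_j^p\|u^j-u(\mu_j)\|^2=(u^j-u(\mu_j))^T(v^j-v(\mu_j))\le\mu_j .$$
Since $u(\mu_j)\to u^*$, it follows that $u^j\to u^*$. □

*Remark 3.1.* The algorithm of [15] keeps $w^{j+1}$ in both $\mathcal N_\beta(\mu_j)$ and $\mathcal N_\beta(\mu_{j+1})$. Subtracting the two residuals gives $(\mu_j^p-\mu_{j+1}^p)\|u^{j+1}\|_\infty\le2\mu_j$. Its iterates converge to $u^*$ with $\mu_j\to0$ [15, Theorem 4.1]. So if $u^*\ne0$, then $1-\mu_{j+1}/\mu_j=O(\mu_j^{2a})$, and that algorithm needs $\Omega(\bar\mu^{-2a})$ iterations to reach $\bar\mu$. The bound (3.2) has half this exponent. We show next that it cannot be lowered further.

## 4. Lower bounds for path following

Let $T(\xi)=|2\xi-1|$. Its $k$th iterate $T^k$ takes the values $1,0,1,\dots,1$ at the points $j2^{-k}$, $0\le j\le2^k$. In our problems, a variable $x_0$ grows as the Tikhonov term weakens, and a chain of constraints makes another variable track $T^k$ of a rescaled $x_0$. The costs must be large enough to keep the chain tight and small enough to let $x_0$ move.

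Take a linear program with a variable $x_0$, integers $k\ge1$ and $J\ge0$, a *window* $[t,t+h]$, a *weight* $\sigma>0$ and a *gain* $G>0$. Put
$$\xi_0=(x_0-t)/h,\qquad\gamma_i=(6+J)4^{k-i}-4\cdot3^{k-i}\quad(1\le i\le k).$$
To *attach a block* is to do the following. Introduce $k+J$ nonnegative variables, and denote $G$ times these variables by $\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_J$. Add $\sigma\bigl(\sum_i\gamma_i\xi_i-J\xi_k+2\sum_j\zeta_j\bigr)$ to the objective. Add the $2k+J$ rows
$$\sigma G\,[\xi_i\mp(2\xi_{i-1}-1)]\ge0\quad(1\le i\le k),\qquad\sigma G\,[\zeta_j-\xi_k+j/J]\ge0\quad(1\le j\le J).$$
A large gain makes the Tikhonov terms inside the block negligible. The variables $\zeta_j$ are needed only in Section 5.

Given $(u,v)\ge0$, we normalize the other quantities of the block as follows.

- $\eta_i^\pm$ and $\pi_j$ are $G$ times the components of $y$ for the new rows.
- $\hat z_i^\pm$ and $\hat z_j^0$ are the components of $z$ for these rows, divided by $\sigma G$.
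- $\hat s_i$ and $\chi_j$ are the components of $s$ for the new variables, divided by $\sigma G$.

Each of the complementary products $\xi_i\hat s_i$, $\zeta_j\chi_j$, $\eta_i^\pm\hat z_i^\pm$, $\pi_j\hat z_j^0$ is then a component of $Uv/\sigma$. Define
$$\psi_i=2(\eta_{i+1}^+-\eta_{i+1}^-)\quad(0\le i<k),\qquad\psi_k=\textstyle\sum_j\pi_j-J .$$
The block's components of $(v-Mu-q)/(\sigma G)$ are the errors in the equations
$$\begin{aligned}\hat z_i^\pm&=\xi_i\mp(2\xi_{i-1}-1),&\qquad\hat s_i+\eta_i^++\eta_i^-&=\gamma_i+\psi_i,\\ \hat z_j^0&=\zeta_j-\xi_k+j/J,&\chi_j+\pi_j&=2.\end{aligned}\tag{4.1}$$
The block contributes $\sigma\psi_0/h$ to the $x_0$-component of $c-A^Ty$.

**LEMMA 4.1.** *Let $(u,v)\ge0$. Suppose that the complementary products of a block are at most $\omega$, and that (4.1) holds with errors at most $E\le1$, where $E=0$ if $J>0$. Then*

*(i) $|\psi_0|\le(6+J)4^k$;*

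*(ii) $|\xi_k-T^k(\xi_0)|\le2^kE+9\omega$;*

*(iii) if $E=0$, $\omega\le1$ and $\xi_0\ge2$, then $\psi_0\ge J(4^k-2^{k+1})$.*

*Proof.* We show by downward induction that $|\psi_i|\le(6+J)4^{k-i}-6\cdot3^{k-i}$. For $i=k$ this says $|\psi_k|\le J$, which holds because $0\le\pi_j\le2$. If it holds for some $i\ge1$, then $|\psi_i|\le\gamma_i-2\cdot3^{k-i}$. So $W_i=\hat s_i+\eta_i^++\eta_i^-$ satisfies
$$3^{k-i}\le W_i\le2\gamma_i-3^{k-i}.\tag{4.2}$$
Hence $|\psi_{i-1}|\le2W_i\le(6+J)4^{k-i+1}-6\cdot3^{k-i+1}$. This proves (i), and also (4.2) for all $i$.

Let $d_i=\xi_i-T(\xi_{i-1})$. Then $d_i\le\xi_i$, and $d_i$ differs from $\min\{\hat z_i^+,\hat z_i^-\}$ by at most $E$. Thus $d_i\ge-E$ and $(d_i-E)W_i\le3\omega$. By (4.2),
$$|d_i|\le E+3\omega\,3^{i-k}.\tag{4.3}$$
Since $T$ is 2-Lipschitz, $|\xi_k-T^k(\xi_0)|\le\sum_i2^{k-i}|d_i|\le2^kE+9\omega$. This is (ii).

In case (iii), all $\xi_i$ and $\hat z_i^-$ are at least 2, so $\hat s_i,\eta_i^-\le1/2$. Since $\gamma_i\ge J4^{k-i}+2$,
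$$\psi_{i-1}=2(\gamma_i+\psi_i-\hat s_i-2\eta_i^-)\ge2(J4^{k-i}+\psi_i).$$
Starting from $\psi_k\ge-J$, induction gives $\psi_i\ge J(4^{k-i}-2^{k-i+1})$. □

For $k\ge1$ and $0<\delta\le1$, let $\mathcal P(k,\delta)$ be the problem obtained from
$$\min\{-(1+\delta)x_0:\ -x_0\ge-2,\ x_0\ge0\}$$
by attaching one block with
$$J=0,\qquad t=1+\delta/3,\qquad h=\delta/3,\qquad\sigma=\delta^24^{-k}/128,\qquad G=2^{k+7}/\sigma .$$
It has $k+1$ variables and $2k+1$ rows, each with at most two nonzero entries. We write $s_0$ for the dual slack of $x_0$, and $y_0,z_0$ for the multiplier and slack of the row $-x_0\ge-2$.

**LEMMA 4.2.** *The problem $\mathcal P(k,\delta)$ is solvable with $\|u^*\|\le3$. Let $\nu=\delta^24^{-k-6}$, and let $(w(\tau),\theta(\tau))$ be a continuous curve with $w(\tau)\in\mathcal W(\nu,\theta(\tau))$, along which $\theta$ stays in $[1,1+\delta]$ and passes from $1+\delta$ to $1$. If this curve has $B$ arcs of degree $d$, then $Bd\ge2^k$.*

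*Proof.* The problem is feasible and bounded below, hence solvable. Whenever Lemma 4.1 applies, its part (i) gives $|\sigma\psi_0/h|\le9\delta/64$.

At an optimal pair the lemma applies with $E=\omega=0$. The condition $s_0=-(1+\delta)+y_0+\sigma\psi_0/h\ge0$ forces $y_0>0$. Hence $x_0=2$, $s_0=0$ and $y_0\le2+9/64$. By (4.3) and (4.2), $\xi_i\le3\cdot2^i/\delta$ and $\eta_i^++\eta_i^-\le12\cdot4^{k-i}$. The remaining components of $u^*$ therefore sum to at most $7\cdot4^k/(\delta G)<10^{-3}$. Thus $\|u^*\|\le3$.

Now let $(u,v)\in\mathcal W(\nu,\theta)$ with $1\le\theta\le1+\delta$. We have $\sqrt{\nu\theta}\le\delta/90$, and Lemma 2.1(ii) gives $\|u\|\le7$. So $\|v-Mu-q\|_\infty\le16$, and Lemma 4.1 applies with $E=2^{-k-3}$ and $\omega=1/32$. It gives
$$|\xi_k-T^k(\xi_0)|\le\tfrac{13}{32},\qquad\bigl|s_0-(\theta x_0-1-\delta+y_0)\bigr|\le\tfrac{9\delta}{64}+\tfrac\delta{90}<\tfrac\delta6.\tag{4.4}$$

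At $\theta=1+\delta$ we must have $\xi_0<0$. Otherwise $x_0\ge1+\delta/3$, so $s_0>\delta/6$ by (4.4), and $x_0s_0>\nu$.

At $\theta=1$ we must have $\xi_0>1$. Otherwise $x_0\le1+2\delta/3$, so $z_0\ge1/3-1/90>1/4$ and $y_0\le4\nu$. Then (4.4) gives $s_0<4\nu-\delta/6<0$.

Along the curve, $\xi_0$ therefore visits the points $j2^{-k}$, $0\le j\le2^k$, in order. By (4.4), at these times $\xi_k$ is alternately at least $19/32$ and at most $13/32$. Choose a level strictly between these two numbers that is not the value of $\xi_k$ on an arc where $\xi_k$ is constant. This level is attained at least $2^k$ times in all, and at most $d$ times on each arc. □

We transfer this lemma to the path by scaling. For $\lambda,r>0$, the substitution
$$(A,b,c)\mapsto(\lambda A,\lambda rb,\lambda rc),\qquad(u,v)\mapsto(ru,\lambda rv)\tag{4.5}$$
multiplies $u^*$ by $r$, preserves distances, and maps $\mathcal W(\nu,\theta)$ onto the set $\mathcal W(\lambda r^2\nu,\lambda\theta)$ of the new problem.

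**THEOREM 4.1.** *Let $0<p<1$, $R>0$, $\bar\mu>0$ and $K\ge1$ satisfy*
$$Q:=\frac{pR\,\bar\mu^{-a}}{800\sqrt K}\ge1 .$$
*There is a solvable linear program with $\|u^*\|\le R$ and $N\le3\log_2Q+5$ on which every trajectory of width $K$ from $\mu\ge2\bar\mu$ to $\mu\le\bar\mu$ needs at least $Q/d$ arcs of degree $d$.*

*Proof.* Choose $k$ with $Q<2^k\le2Q$. Put $\delta=2^p-1\ge p\log2$, and apply (4.5) to $\mathcal P(k,\delta)$ with $\lambda=\bar\mu^p$ and $r=R/3$. Since $192\sqrt2/\log2<400$, we have $2^k\le R\delta\bar\mu^{-a}/(192\sqrt{2K})$. This is equivalent to
$$2K\bar\mu\le\lambda r^2\delta^24^{-k-6}.$$
The trajectory has a piece on which $\mu$ stays in $[\bar\mu,2\bar\mu]$ and passes from $2\bar\mu$ to $\bar\mu$. Undoing the scaling turns this piece into a curve as in Lemma 4.2, with $\theta=\mu^p/\lambda$. □

For $K=3$ and $d=1$, this matches the term $6pR\bar\mu^{-a}$ of Theorem 3.1 up to an absolute constant. The lower bound does not come from large data or a large solution, as the next result shows.

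**COROLLARY 4.1.** *Fix $p\in(0,1)$. For each $k\ge1$ there are a number $\bar\mu\ge2^{-O(k)}$ and a solvable linear program with the following properties.*

*(i) It has $k+1$ variables and $2k+1$ rows, each with at most two nonzero entries.*

*(ii) Its data are rational numbers in $[-1,1]$ with $O(k)$ bits each, and $\|u^*\|\le1$.*

*(iii) Every trajectory of width $4^k$ from $\mu\ge1$ to $\mu\le\bar\mu$ needs at least $2^k/d$ arcs of degree $d$.*

*Proof.* The data of $\mathcal P(k,1)$ are integers of absolute value $2^{O(k)}$. Apply (4.5) with $r=1/4$ and $\lambda=2^{-j}$. Since $1/p>1$, some $j=O(k)$ puts all the data in $[-1,1]$ and satisfies $4^k(2\lambda)^{1/p}\le\lambda r^24^{-k-6}$. Put $\bar\mu=\lambda^{1/p}$, and apply Lemma 4.2 to a piece of the trajectory on which $\mu^p$ stays in $[\lambda,2\lambda]$ and passes from $2\lambda$ to $\lambda$. □

## 5. Sharpness of the constant

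The maximization over $\rho$ in the proof of Theorem 2.1 is tight when $\rho'/\rho=(1-p^2)/2$, that is, when $\|u(\mu)\|$ is proportional to $\mu^{-pa}$. We now use several blocks to make $x_0$ grow at this rate.

**THEOREM 5.1.** *Fix $p\in(0,1)$, $R>0$ and $C<C_p$. For every sufficiently small $\bar\mu$ there is a solvable linear program with $\|u^*\|\le R$ and $N=O(\log(1/\bar\mu))$ such that*
$$L(\bar\mu,1)\ge C\,R\,\bar\mu^{-a}.$$
*The constant in the bound on $N$ may depend on $p$, $R$ and $C$.*

*Proof.* Put $\varepsilon=\bar\mu^{2a}/R^2$. Use (4.5) with $\lambda=\bar\mu^p$ and $r=R$, and shift $\ell$ so that $\bar\mu$ corresponds to $\ell=0$. It then suffices to find a problem with $\|u^*\|\le1$ for which the positive solution of
$$Uv=\nu e,\quad v=Mu+q+\theta u,\qquad\nu=\varepsilon\exp(-\ell),\quad\theta=\exp(-p\ell),\tag{5.1}$$
has length at least $C\varepsilon^{-1/2}$ on an interval $[-\ell_0,0]$ that does not depend on $\varepsilon$.

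Fix an integer $I\ge5$, to be chosen at the end, and put
$$h=1/I,\qquad t_i=ih,\qquad\varphi(t)=t^{1-1/a},\qquad\Delta_i=\varphi(t_i)-\varphi(t_{i+1})>0 .$$
Define $\ell_0$ by $\exp(p\ell_0)=t_1^{-1/a}$. Let $k$ be the largest integer with $k^{3/2}4^k\le1/\varepsilon$. Start from
$$\min\{c_0x_0:\ G(t_{I-1}-x_0)\ge0,\ x_0\ge0\},\qquad c_0=-\varphi(t_1)+\tfrac12\textstyle\sum_{i=1}^{I-3}\Delta_i .$$
For $i=1,\dots,I-3$, attach a block with $J=k$, window $[t_i,t_{i+1}]$, gain $G$ and weight
$$\sigma_i=\frac{h\Delta_i}{2(6+k)4^k}.$$
Then $N=O(Ik)$. Below, $o(1)$ refers to $\varepsilon\to0$ with $I$ fixed, uniformly on $[-\ell_0,0]$. The numbers $\omega_i=\nu/\sigma_i$ lie between two positive constant multiples of $k^{-1/2}$. The rest of the proof has four steps.

*(a) Passing to infinite gain.* Let $M_1,q_1$ be the data for $G=1$, and let $D=\operatorname{diag}(1,G,\dots,G)$, where the first entry belongs to $x_0$. The data for gain $G$ are $DM_1D$ and $Dq_1$. Passing to $(Du,D^{-1}v)$ preserves length and turns (5.1) into
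$$Uv=\nu e,\qquad v=(M_1+\theta D^{-2})u+q_1 .\tag{5.2}$$

The problem with $G=1$ is strictly primal and dual feasible. To see this, take $x_0=1/2$, choose the variables $\xi,\zeta$ of each block successively large, and take all $\eta^\pm=1/2$, all $\pi_j=1$, and $y_0$ large. So this problem has an optimal pair $\tilde u$. The vector $D^{-1}\tilde u$ is optimal for gain $G$, and its norm is less than 1 for large $G$ because $\tilde x_0\le t_{I-1}<1$.

By the facts quoted in Section 2, (5.2) still has a positive solution, with nonsingular Jacobian, when $D^{-2}$ is replaced by $\operatorname{diag}(1,0,\dots,0)$. By the implicit function theorem and uniqueness, this solution is smooth in $\ell$ and is the pointwise limit of the solutions of (5.2) as $G\to\infty$. Length is lower semicontinuous under pointwise convergence. It is therefore enough to show that the limit curve has length greater than $C\varepsilon^{-1/2}$.

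On the limit curve, (4.1) holds exactly, and all complementary products of block $i$ equal $\omega_i$.

*(b) The motion of $x_0$.* Let $f_i=\frac12+\psi_0/(2(6+k)4^k)$, computed in block $i$. The equation for $s_0$ reads
$$\frac\nu{x_0}=\theta x_0-\varphi(t_1)+\sum_{i=1}^{I-3}\Delta_if_i+\frac\nu{t_{I-1}-x_0}.\tag{5.3}$$
By Lemma 4.1, $0\le f_i\le1$ always, and $f_i\ge1-o(1)$ when $x_0\ge t_{i+2}$.

Suppose that $x_0\ge t_i$, where $2\le i\le I-3$. Then (5.3) gives $\theta t_i\le\varphi(t_{i-1})+o(1)$. For small $\varepsilon$ it follows that
$$\theta<t_{i-1}^{-1/a},\qquad\nu=\varepsilon\theta^{1/p}\le\varepsilon\,t_{i-1}^{-1/(ap)}.\tag{5.4}$$
In particular, $x_0<t_2$ at $\ell=-\ell_0$.

At $\ell=0$ we have $x_0>t_{I-2}$. Otherwise the right side of (5.3) would be at most $t_{I-2}-\varphi(t_{I-2})+\varepsilon/h$, which is negative for small $\varepsilon$.

So there are nonoverlapping intervals $\Lambda_i\subset[-\ell_0,0]$, $2\le i\le I-3$, such that on $\Lambda_i$ the variable $x_0$ stays in $[t_i,t_{i+1}]$ and passes from $t_i$ to $t_{i+1}$. By Lemma 4.1(ii), the variable $\xi_k$ of block $i$ crosses $[k^{-1/4},1-k^{-1/4}]$ at least $2^k$ times on $\Lambda_i$.

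*(c) The speed during a crossing.* Consider one block, and write $\omega$ for its $\omega_i$. Define an increasing bijection $P:\mathbb R\to(0,1)$ by $1/(1-P)-1/P=\kappa$. Its derivative is
$$\Phi(\kappa)=\bigl(P^{-2}+(1-P)^{-2}\bigr)^{-1},$$
which is continuous and satisfies $\int\Phi=1$ and $\kappa^2\Phi(\kappa)\le1$. By (4.1) and $\zeta_j\chi_j=\pi_j\hat z_j^0=\omega$,
$$\pi_j=2P(\kappa_j),\qquad\chi_j=2-2P(\kappa_j),\qquad\kappa_j=2(\xi_k-j/k)/\omega .$$
Since $\omega'=-\omega$, we have $\kappa_j'=2\xi_k'/\omega+\kappa_j$.

Let $\alpha\in\mathbb R^{2k}$ consist of the logarithmic derivatives of all the $\pi_j$ and $\chi_j$. Then
$$\|\alpha\|=\Bigl(\sum_j\Phi(\kappa_j)(\kappa_j')^2\Bigr)^{1/2}\ge\frac{2|\xi_k'|}\omega\Bigl(\sum_j\Phi(\kappa_j)\Bigr)^{1/2}-\sqrt k .$$
The complementary variables have logarithmic derivatives $-e-\alpha$. Hence $S\ge\sqrt2\|\alpha\|-\sqrt{2k}$.

The points $\kappa_j$ are equally spaced, with spacing $2/(k\omega)=o(1)$. When $k^{-1/4}\le\xi_k\le1-k^{-1/4}$, we have $\kappa_1\to+\infty$ and $\kappa_k\to-\infty$ uniformly. Comparing a Riemann sum with $\int\Phi$ gives $\sum_j\Phi(\kappa_j)\ge(1-o(1))k\omega/2$. For such $\xi_k$ we conclude that
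$$S\ge(1-o(1))\,2\sqrt{k/\omega}\;|\xi_k'|-2\sqrt{2k}.\tag{5.5}$$

*(d) Summation.* Integrate (5.5) over the crossings found in (b), using (5.4) and $4k\,4^k\sigma_i=(1-o(1))\,2h\Delta_i$. The limit curve has length at least
$$(1-o(1))\,\varepsilon^{-1/2}\,\Sigma_I-2\ell_0\sqrt{2k},\qquad\Sigma_I=\sum_{i=2}^{I-3}\Bigl(2h\Delta_i\,t_{i-1}^{1/(ap)}\Bigr)^{1/2}.$$
We have $\Delta_i\ge h(1/a-1)t_{i+1}^{-1/a}$ and $1/(ap)-1/a=2/p$. By Fatou's lemma,
$$\liminf_{I\to\infty}\Sigma_I\ge\sqrt{2(1/a-1)}\int_0^1t^{1/p}\,dt=\sqrt{\frac{2(1+p)}{1-p}}\;\frac p{1+p}=C_p .$$
Choose first $I$ with $\Sigma_I>C$, then $\varepsilon$ small, and finally $G$ large. Since $k=O(\log(1/\varepsilon))$, the theorem follows. □

Theorems 2.1 and 5.1 together give the exact asymptotic value of the worst-case length.

**COROLLARY 5.1.** *Fix $p\in(0,1)$ and $R>0$. As $\bar\mu\to0$, the supremum of $L(\bar\mu,1)$ over all solvable linear programs with $\|u^*\|\le R$ and $N\le\log^2(1/\bar\mu)$ equals*
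$$\left(\frac{\sqrt2\,p}{\sqrt{1-p^2}}+o(1)\right)R\,\bar\mu^{-(1-p)/2}.$$

## 6. Length and accuracy

The exponent $a$ is small when $p$ is near 1, so such a choice might seem to remove the difficulty. However, $\mu^a$ also limits the accuracy of the path.

Append the row $0^Tx\ge0$ to any solvable problem. By (1.2), its multiplier equals $\mu^a$ on the path, while its multiplier in $u^*$ is zero. The other coordinates are unchanged. Hence $\|u(\mu)-u^*\|\ge\mu^a$, and Theorem 5.1 with $\bar\mu^a=\epsilon$ gives the following.

**COROLLARY 6.1.** *Fix $p\in(0,1)$, $R>0$ and $C<C_p$. For every sufficiently small $\epsilon>0$ there is a solvable linear program with $\|u^*\|\le R$ and $N=O(\log(1/\epsilon))$ whose path, started at $\mu=1$, covers a length of at least $CR/\epsilon$ before it satisfies $\|u(\mu)-u^*\|\le\epsilon$.*

The same limit on accuracy appears when an equation is written as two opposite inequalities, as in the experiments of [15]. Adding the two corresponding rows of (1.2) gives $\mu/y_1+\mu/y_2=\mu^p(y_1+y_2)$, so $y_1y_2=\mu^{2a}$. In $u^*$, by contrast, $y_1y_2=0$. For the values $p=0.99$ and $\mu=10^{-8}$ used there,
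$$\mu^a=10^{-0.04}=0.91201\ldots$$
This number recurs among the computed dual variables in [15, Table 6.2]. Those entries appear to reflect the value of $\mu^a$ at termination rather than the least 2-norm solution.

## 7. Conclusions

Regularization gives the central path existence for all problems and a least 2-norm limit for solvable ones. We have determined what it costs in the worst case: a length of $(C_p+o(1))R\mu^{-(1-p)/2}$, even in polylogarithmic dimension. Algorithm 3.1 attains this order in iterations. Methods that stay in a wide neighborhood and use arcs of bounded degree cannot improve the order, and they take exponentially many steps on some problems of polynomial bit size.

The lower bounds do not cover methods that leave the neighborhood, rescale the problem, or move the center of the regularization. It would be interesting to know which of these changes suffice for a polynomial bound, and whether the path can be exponentially long when $A$ is totally unimodular.
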